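# Local Optima Are Asymptotically Global in Batch Bayesian Optimal Experimental Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected information gain (EIG) of a batch of experiments is multimodal, and the methods used to maximise it are local. We prove that, for large batches, this costs only a vanishing fraction of the experimental budget. Consider Gaussian or exponential-family observations whose law is Lipschitz in a $d$-dimensional design variable. Then every batch of size $m$ that cannot be improved by relocating one point is as informative as the best batch of size $m-m^{1-\alpha}$, for any $\alpha<1/(2d+4)$, up to an error smaller than any power of $1/m$. The model may be non-linear, non-identifiable and infinite-dimensional, and the prior enters only through moment bounds. The same conclusion holds at every first-order optimal mean-field or i.i.d. design law. We deduce that the joint, mean-field and i.i.d. Wasserstein gradient flows attain a $1-\varepsilon$ fraction of the optimal EIG from any initialisation, in time polynomial in $m$ for fixed $\varepsilon$. Finally, we show that $\alpha$ cannot exceed $2/(d+2)$, and that greedy design has no such guarantee.

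## 1 Introduction

Bayesian optimal experimental design (BOED) chooses experiments $\xi_1,\dots,\xi_m$ to maximise the mutual information between an unknown parameter and the resulting data (Lindley, 1956; Chaloner and Verdinelli, 1995). This quantity is the expected information gain (EIG). Global maximisation over all batches is rarely feasible, so practitioners use local methods, such as exchange algorithms that move one design point at a time (Fedorov, 1972; Overstall and Woods, 2017).

Sharrock (2026) recently proposed Wasserstein gradient flows (WGFs) over joint, mean-field and i.i.d. design laws, and found that they produce good batches at low temperature, for $m$ up to $1000$. The accompanying theory does not explain this. Its convergence results require the entropic penalty to dominate $m$ times the curvature of the EIG. Its zero-temperature limit for i.i.d. laws reaches the true optimum only if some optimal batch repeats a single point. Two questions remain. How much information is lost by sampling a batch independently? And how bad can the local optima be?

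We show that both losses vanish asymptotically. Let $G_n^\star$ be the largest EIG attainable with $n$ experiments. For a product law $\nu$ on batches of size $m$, let $\mathcal J(\nu)$ be its mean EIG. Let $\mathrm{Gap}(\nu)$ be the sum, over coordinates, of the improvement available by changing that coordinate alone. Our main result is
$$
G^\star_{\lfloor m-m^{1-\alpha}\rfloor}\;\le\;\mathcal J(\nu)+\mathrm{Gap}(\nu)+m^{-\kappa},
$$
for any $\alpha<1/(2d+4)$, any $\kappa>0$ and all large $m$. If $\mathcal J$ were jointly concave in the marginals, this would hold with $G_m^\star$ on the left. Concavity fails in general, but its main consequence survives at a cost of $o(m)$ experiments.

**Contributions.**

- We prove the inequality above, uniformly over models and priors with given regularity constants (Theorem 3.1).
- We deduce that exchange algorithms and the i.i.d. relaxation are asymptotically fully efficient for the exact EIG (Corollaries 3.2 and 3.3).
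- We give a global guarantee for all three WGFs, at every temperature and from every initial law (Theorem 3.4).
- We determine the best exponent $\alpha$ to within a factor of four (Proposition 4.1).

### 1.1 Related Work

**Equivalence theorems and exchange algorithms.** For concave information-matrix criteria, a first-order condition characterises the optimal design measures (Kiefer and Wolfowitz, 1960). Chaloner and Larntz (1989) extend this to prior averages of such criteria, which approximate the EIG in regular finite-dimensional models. The closest precedents for our result concern exact designs in linear regression with $p$ parameters. There, Madan et al. (2019) and Lau and Zhou (2022) prove that Fedorov's exchange method has D-efficiency $1-O(p/m)$. These arguments use an information matrix, which need not exist in our setting.

**Submodularity.** The EIG is monotone and submodular (Krause and Guestrin, 2005). Greedy selection therefore achieves a fraction $1-1/e$ of the optimum, and exchange-stable batches achieve $m/(2m-1)$ (Nemhauser et al., 1978). We know of no earlier guarantee with ratio tending to one for local optima of the exact EIG under general priors.

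**Concavity of mutual information.** In Gaussian channels, mutual information is jointly concave in the signal-to-noise ratios (Payaró and Palomar, 2009). Kireeva and Mourrat (2023) show that the analogous property fails for other channels. We use the Gaussian theorem through a two-sided comparison in the "more capable" order of Körner and Marton (1977). Localisation by a preliminary sample and the square-root embedding come from the theory of asymptotic equivalence (Nussbaum, 1996). The device of hiding a fake observation among real ones comes from Le Cam (1974) and Axelrod et al. (2020).

**Gradient flows.** Mean-field Langevin dynamics converge globally for objectives that are convex along mixtures, under a uniform log-Sobolev inequality (Chizat, 2022; Nitanda et al., 2022). Mäkinen et al. (2026) study WGFs for A-optimal design in linear inverse problems. Our analysis of the flows uses only that they soon become locally stationary, a principle developed by Balasubramanian et al. (2022) and Liu et al. (2024).

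### 1.2 Paper Organisation

Section 2 gives the setting and assumptions, and Section 3 states the results. Section 4 contains examples that delimit them, and Section 5 concludes. The proofs are in Appendix A.

## 2 Background and Problem Setup

**Model and Notation.** The parameter $\theta$ has prior $\pi$ on a standard Borel space $\Theta$. An experiment at $\xi\in\Xi$ returns an observation with jointly measurable density $p_{\theta,\xi}$. A *batch* $S$ is a finite list of design points, and its observations $Y_S$ are independent given $\theta$. Repetitions are allowed, $\cup$ denotes concatenation, and $S_{-b}$ is $S$ without its $b$th entry. The Hellinger distance is defined by $\mathsf h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$.

**The Expected Information Gain.** We write
$$
G(S)=I(\theta;Y_S),\qquad G(A\mid S)=G(S\cup A)-G(S),\qquad \partial_bG(S)=G(S)-G(S_{-b}),
$$
and $G_m^\star=\sup_{|S|=m}G(S)$. The gain $G(A\mid S)$ is non-negative, and by submodularity it does not increase as $S$ grows. It follows that
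$$
G(A\mid S)\le\sum_{z\in A}G(z\mid S),\qquad G(S)-G(S\setminus R)\ge\sum_{b\in R}\partial_bG(S),\qquad G_n^\star\ge\frac nm\,G_m^\star\quad(n\le m). \tag{1}
$$

### 2.1 Batch Design Laws

Let $\nu=\mu_1\otimes\dots\otimes\mu_m$ and $S\sim\nu$. Define
$$
\mathcal J(\nu)=\mathbb E\,G(S),\qquad u_b(\xi)=\mathbb E\,G(\xi\mid S_{-b}),\qquad c=\sup_\xi\mathbb E\,G(\xi\mid S).
$$
Up to a constant, $u_b$ is the first variation of $\mathcal J$ in $\mu_b$. We measure the failure of local optimality by
$$
\mathrm{Gap}(\nu)=\sum_{b=1}^m\Big(\sup u_b-\int u_b\,\mathrm d\mu_b\Big),\qquad \Gamma(\nu)=\sum_{b=1}^m\int(c-u_b)_+\,\mathrm d\mu_b .
$$
Submodularity gives $c\le\sup u_b$ for every $b$, so $\Gamma(\nu)\le\mathrm{Gap}(\nu)$.

Deterministic batches are product laws with Dirac marginals. Such a batch has zero gap exactly when no replacement of one entry increases $G$. We then call it *exchange-stable*. For i.i.d. laws we follow Sharrock (2026) in writing $\mathcal J_m(\mu)=\mathcal J(\mu^{\otimes m})$ and $\Phi_m(\xi;\mu)=\mathbb E\,G(\xi,\xi_2,\dots,\xi_m)$. In this case the gap is $m\,(\sup\Phi_m(\cdot\,;\mu)-\mathcal J_m(\mu))$.

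### 2.2 Assumptions

**Assumption 2.1 (The design space).** $\Xi$ is a metric space which, for every $r\in(0,1]$, can be partitioned into at most $C_\Xi r^{-d}$ Borel sets of diameter at most $r$.

**Assumption 2.2 (The noise).** All the densities $p_{\theta,\xi}$ belong to a family $\mathcal Q$, which is one of the following:

- (a) the family of all non-degenerate Gaussian laws on a fixed Euclidean space;
- (b) a minimal exponential family whose natural parameter ranges over a compact convex subset of the interior of its natural domain.

**Assumption 2.3 (The model).**

- (i) $\mathsf h(p_{\theta,\xi},p_{\theta,\xi'})\le L(\theta)\,\mathrm{dist}(\xi,\xi')$, where $\mathbb E\,L(\theta)^s\le L_s<\infty$ for every $s\ge1$.
- (ii) There is $B\ge1$ such that, for every $\xi$, some density $\bar p_\xi$ satisfies $\mathbb E[\mathrm{KL}(p_{\theta,\xi}\|\bar p_\xi)^2]\le B^2$.

We call $d,C_\Xi,\mathcal Q,B$ and $(L_s)$ the *structural constants*. No continuity in $\theta$ is assumed.

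For scalar Gaussian observations with variance bounded below, it suffices that the Lipschitz norms in $\xi$ of the mean and standard deviation have all prior moments. This covers the five observation models in Sharrock (2026), provided an unknown noise level is counted as part of $\theta$. Hölder models, including regression with a Brownian or Matérn prior, are covered by raising the metric to a power.

## 3 Main Results

Throughout this section, Assumptions 2.1–2.3 hold. Fix $0<\alpha<1/(2d+4)$ and $\kappa>0$, and set
$$
m_-=\lfloor m-m^{1-\alpha}\rfloor .
$$
Every statement is for $m\ge m_0$, where $m_0$ depends only on $\alpha$, $\kappa$ and the structural constants.

### 3.1 The Optimisation Landscape

**Theorem 3.1 (Local optimality implies global efficiency).** For every product law $\nu$ on $\Xi^m$,
$$
G^\star_{m_-}\;\le\;\mathcal J(\nu)+\Gamma(\nu)+m^{-\kappa}\;\le\;\mathcal J(\nu)+\mathrm{Gap}(\nu)+m^{-\kappa}.
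$$

The right-hand side involves only searches over a single design point. It therefore certifies the quality of a design, however that design was obtained.

**Corollary 3.2 (Exchange algorithms).** Every exchange-stable batch of size $m$ satisfies $G(S)\ge G^\star_{m_-}-m^{-\kappa}$. Moreover, start from any batch and replace one point whenever this increases $G$ by more than $m^{-\kappa-1}$. This procedure stops after at most $Bm^{\kappa+2}$ replacements, at a batch satisfying
$$
G(S)\;\ge\;G^\star_{m_-}-2m^{-\kappa}\;\ge\;\frac{m_-}{m}\,G_m^\star-2m^{-\kappa}.
$$

**Corollary 3.3 (The i.i.d. relaxation).** If $\Phi_m(\xi;\mu)\le\mathcal J_m(\mu)$ for all $\xi$, then $\mathcal J_m(\mu)\ge G^\star_{m_-}-m^{-\kappa}$. Moreover,
$$
G^\star_{m_-}-m^{-\kappa}\;\le\;\sup_\mu\mathcal J_m(\mu)\;\le\;G_m^\star .
$$

The first assertion is an asymptotic Kiefer–Wolfowitz theorem for the exact EIG. The second shows that independent sampling is asymptotically efficient without a diagonal optimum, a repulsion term or an extraction step.

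**Why measure the loss in experiments?** In a regular model with $p$ parameters, $G_m^\star\sim\frac p2\log m$. A guarantee of $(1-1/e)\,G_m^\star$ then certifies only the information of about $m^{1-1/e}$ well-chosen experiments. Theorem 3.1 certifies that of $(1-o(1))\,m$.

### 3.2 The Wasserstein Gradient Flows

Let $\Xi=\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with uniform reference measure $\rho$. A box can be treated through a smooth periodic parametrisation. Suppose that $G\in C^\infty(\Xi^m)$ and $|\nabla_bG|\le\Lambda$. For $\lambda>0$ and $\lambda_m=\lambda/m$, the flows of Sharrock (2026), without repulsion, are
$$
\mathrm dX_t^b=\nabla u_{b,t}(X_t^b)\,\mathrm dt+\sqrt{2\lambda_m}\,\mathrm dW_t^b,\qquad b=1,\dots,m. \tag{2}
$$
The *joint* flow has $u_{b,t}(\xi)=G(\xi\mid X_t^{-b})$. The *mean-field* flow has independent coordinates and $u_{b,t}(\xi)=\mathbb E\,G(\xi\mid X_t^{-b})$. The *i.i.d.* flow is the mean-field flow with identical marginals; in its original normalisation it runs $m$ times faster than (2). Put
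$$
M=m\Big(1+\frac\Lambda\lambda\Big),\qquad D_m=\sup_{|S|=m}\sum_b\partial_bG(S)\le G_m^\star .
$$

**Theorem 3.4 (Global guarantee at every temperature).** There is a constant $C$, depending only on $d$, with the following property. For each of the three flows, every $\lambda>0$ and every initial law in the corresponding family,
$$
\mathbb E\,G(X_t)\;\ge\;G^\star_{m_-}-C\lambda\log M-2m^{-\kappa}\qquad\text{for all }t\ge C\lambda_m^{-1}M^{d+3}e^{2D_m/\lambda}.
$$

For example, fix a model with $G_1^\star>0$ in which $\Lambda$ grows at most polynomially in $m$, and fix $\varepsilon\in(0,1)$. The choice $\lambda=\varepsilon G_m^\star/\log m$ gives
$$
\mathbb E\,G(X_t)\ge\big(1-O(\varepsilon)-o(1)\big)G_m^\star\qquad\text{for all }t\ge m^{O(1/\varepsilon)} .
$$
If $D_m$ is bounded, the choice $\lambda=\varepsilon/\log m$ gives $G^\star_{m_-}-O(\varepsilon)$ on the same time scale. The theorem also applies to every equilibrium of the flows. It does not require the dynamics to mix.

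### 3.3 Summary of the Argument

A pilot sub-batch of at most $\sqrt m$ experiments determines every remaining observation law to Hellinger accuracy $\delta\approx m^{-1/(2d+4)}$. Given the pilot data, each experiment lies between two Gaussian channels whose signal-to-noise ratios differ by a factor $1+O(\delta)$.

This makes the EIG close to a concave function, which by itself says nothing about local optima. However, the comparison holds for every prior, so it can be applied again after conditioning on part of the batch. Each application halves the size of an improving move. After $O(\log m)$ applications, a large improvement has been turned into an inequality between single-point gains. A separate argument shows that the competing batch's pilot, which is never run, has little effect on those gains.

## 4 Examples

### 4.1 The Exponent

**Proposition 4.1 (A lower bound on the loss).** Let $\Xi=[0,1]^d$. For infinitely many $m$ there is a linear Gaussian model, with structural constants independent of $m$, that has an exchange-stable batch $S$ of size $m$ satisfying
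$$
G^\star_{m-k}\ge G(S)+1/m\qquad\text{for some }k\ge c_d\,(m/\log m)^{d/(d+2)},
$$
where $c_d>0$. Hence Theorem 3.1 is false for $\alpha>2/(d+2)$.

### 4.2 Greedy Design

Let $\theta\sim\mathcal N(0,I_2)$. Consider two linear Gaussian experiments that add $\mathrm{diag}(6,0)/m$ and $\mathrm{diag}(4,1)/m$ to the posterior precision. The structural constants do not depend on $m$. A batch that gives a fraction $x$ to the first experiment has EIG $\frac12\log(10-x-2x^2)$, which is strictly decreasing in $x$.

After $am$ copies of the first experiment, the two gains are $\frac1{2m}\cdot\frac{6}{1+6a}$ and $\frac1{2m}\big(\frac4{1+6a}+1\big)$, up to $O(m^{-2})$. Greedy selection therefore keeps choosing the first until $a=1/6-o(1)$, and loses a fixed fraction of $G_m^\star$. So Corollary 3.2 has no greedy analogue.

### 4.3 Irregular Models

Some regularity is needed, as the standard tight example for local search shows (cf. Nemhauser et al., 1978). Let $\theta$ be a uniform binary matrix with $m$ rows and $2m-1$ columns, and let an experiment reveal one row or one column. Any $m$ distinct columns form an exchange-stable batch worth $m^2$ bits. The $m$ rows are worth $m(2m-1)$ bits.

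## 5 Conclusions

For large batches and a design space of fixed dimension, optimising the EIG one point at a time is asymptotically as good as optimising it globally. This gives a common justification for exchange algorithms, product design laws and their gradient flows.

The results are asymptotic, and the threshold $m_0$ from our proof is large. The best exponent lies between $1/(2d+4)$ and $2/(d+2)$, and we have not determined it. We treat the flows in continuous time and do not count the cost of evaluating the EIG. Nuisance parameters, and constraints that couple design points, are not covered.

## References

Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: increasing dataset size even when learning is impossible. *ICML*.

Balasubramanian, K., Chewi, S., Erdogdu, M. A., Salim, A. and Zhang, S. (2022). Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *COLT*.

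Chaloner, K. and Larntz, K. (1989). Optimal Bayesian design applied to logistic regression experiments. *J. Statist. Plann. Inference* 21, 191–208.

Chaloner, K. and Verdinelli, I. (1995). Bayesian experimental design: a review. *Statist. Sci.* 10, 273–304.

Chizat, L. (2022). Mean-field Langevin dynamics: exponential convergence and annealing. *TMLR*.

Fedorov, V. V. (1972). *Theory of Optimal Experiments*. Academic Press.

Jordan, R., Kinderlehrer, D. and Otto, F. (1998). The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.* 29, 1–17.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12, 363–366.

Kireeva, A. and Mourrat, J.-C. (2023). Breakdown of a concavity property of mutual information for non-Gaussian channels. arXiv:2304.05129.

Körner, J. and Marton, K. (1977). Comparison of two noisy channels. In *Topics in Information Theory*, 411–423. North-Holland.

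Krause, A. and Guestrin, C. (2005). Near-optimal nonmyopic value of information in graphical models. *UAI*.

Lau, L. C. and Zhou, H. (2022). A local search framework for experimental design. *SIAM J. Comput.* 51, 900–951.

Le Cam, L. (1974). On the information contained in additional observations. *Ann. Statist.* 2, 630–649.

Lindley, D. V. (1956). On a measure of the information provided by an experiment. *Ann. Math. Statist.* 27, 986–1005.

Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A. and Wu, D. X. (2024). Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849.

Madan, V., Singh, M., Tantipongpipat, U. and Xie, W. (2019). Combinatorial algorithms for optimal design. *COLT*.

Mäkinen, S., Duncan, A. B. and Helin, T. (2026). Batch-based Bayesian optimal experimental design in linear inverse problems. arXiv:2602.12234.

Nemhauser, G. L., Wolsey, L. A. and Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions—I. *Math. Program.* 14, 265–294.

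Nitanda, A., Wu, D. and Suzuki, T. (2022). Convex analysis of the mean field Langevin dynamics. *AISTATS*.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* 24, 2399–2430.

Overstall, A. M. and Woods, D. C. (2017). Bayesian design of experiments using approximate coordinate exchange. *Technometrics* 59, 458–470.

Payaró, M. and Palomar, D. P. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inform. Theory* 55, 3613–3628.

Sharrock, L. (2026). Wasserstein gradient flows for batch Bayesian optimal experimental design. arXiv:2603.12102.

## A Theory: Auxiliary Results and Proofs

### A.1 General Notation

Write $p_\theta^A$ for the law of $Y_A$ given $\theta$. If $Z$ is independent of $Y_A$ given $\theta$, then
$$
I(\theta;Y_A\mid Z)=\min_Q\ \mathbb E\,\mathrm{KL}\big(p_\theta^A\,\|\,Q(\cdot\mid Z)\big). \tag{3}
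$$
The minimum is over Markov kernels and is attained by the posterior predictive law. In particular, Assumption 2.3(ii) gives $G(A)\le B|A|$.

We use the following published result (Payaró and Palomar, 2009, Theorem 5), in the form given by Kireeva and Mourrat (2023, proof of Proposition 2.1).

> **Gaussian concavity.** Let $\theta$ have finite support, and let $\phi_1,\phi_2$ take values in Euclidean spaces. Let $N_1,N_2$ be independent standard Gaussian vectors, independent of $\theta$. Then
> $$(s,t)\mapsto I\big(\theta;\ \sqrt s\,\phi_1(\theta)+N_1,\ \sqrt t\,\phi_2(\theta)+N_2\big)$$
> is concave on $[0,\infty)^2$.

### A.2 Weak Experiments

**Definition A.1 (Weakness).** A family $\mathcal W$ of positive densities is *$\delta$-weak* if:

- (W1) all $p,p'\in\mathcal W$ satisfy $\mathsf h(p,p')\le\delta$ and $\int(\sqrt p-\sqrt{p'})^2\,|\log(p/p')|\le\delta\,\mathsf h^2(p,p')$;
- (W2) some density $q$ satisfies $q\le2p$ and $\chi^2(q\|p)\le\delta^2$ for all $p\in\mathcal W$.

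A design point $z$ is $\delta$-weak under a prior if $p_{\theta,z}$ almost surely lies in a fixed $\delta$-weak family. This property passes to posteriors.

For a finitely supported prior, regard $\phi_z(\theta)=2\sqrt{p_{\theta,z}}$ as a vector in the finite-dimensional subspace of $L^2$ spanned by these functions. Let $Z_z(s)=\sqrt s\,\phi_z(\theta)+N$, with $N$ standard Gaussian on that subspace.

**Lemma A.2 (Gaussian comparison).** Let the prior have finite support, let $z$ be $\delta$-weak with $\delta\le1/8$, and put $\beta=1+4\delta$. Then $G(z)\le1$ and, for $s\in[0,1]$,
$$
I(\theta;Z_z(s/\beta))\le s\,G(z)\le I(\theta;Z_z(\beta s)).
$$

*Proof.* Let $H=\mathbb E\,\mathsf h^2(p_{\theta,z},p_{\theta',z})\le\delta^2$, where a prime denotes an independent copy. We compare both kinds of information with $H$.

Put $\psi(x)=x\log x-x+1$ and $k(v)=(v-1)^2|\log v|$. The function $v\mapsto\psi(v^2)$ and its derivative vanish at $1$, and its second derivative is $4+4\log v$. Hence $|\psi(v^2)-2(v-1)^2|\le2k(v)$.

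Let $v>0$ be random, with mean $1$ and variance $V$. We have $2|\log v|\ge\log(1+(v-1)^2)$, and $x\log(1+x)$ is convex, so
$$
0\le\psi(1+V)\le V\log(1+V)\le2\,\mathbb E\,k(v).
$$
Thus $\mathrm{Ent}(v^2):=\mathbb E\,\psi(v^2)-\psi(\mathbb Ev^2)$ is within $4\,\mathbb E\,k(v)$ of $2V$. The function $k$ is convex, since $k''(v)=2|\log v|+|v-1|(3v+1)/v^2$. Jensen's inequality in $v'$, applied to $v^2k(v'/v)$, now gives
$$
|\mathrm{Ent}(v^2)-2\,\mathrm{Var}\,v|\le4\,\mathbb E\big[(v-v')^2\,|\log(v/v')|\big].
$$
By homogeneity this holds whatever the mean of $v$. Take $v=\sqrt{p_{\theta,z}(y)}$, integrate over $y$, and use (W1). The result is
$$
|G(z)-H|\le2\delta H. \tag{4}
$$

Next let $s\le2$ and $g=\sqrt s\,(\phi_z-\mathbb E\phi_z)$. Then $|g|^2\le8\delta^2\le1$ and $\mathbb E|g|^2=2sH$. Also
$$
I(\theta;Z_z(s))=\tfrac12\mathbb E|g|^2-\mathrm{KL}\big(\mathrm{Law}(g+N)\,\|\,\mathrm{Law}(N)\big).
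$$
The last divergence is at most the corresponding $\chi^2$-divergence, which is
$$
\mathbb E\,e^{g\cdot g'}-1\le\mathbb E(g\cdot g')^2\le(2sH)^2\le\delta sH .
$$
So $(1-\delta)sH\le I(\theta;Z_z(s))\le sH$. Combine this with (4), using $\beta(1-\delta)\ge1+2\delta$ and $\beta(1-2\delta)\ge1$. ∎

**Proposition A.3 (Tangent inequality for weak experiments).** Let $j\ge2$ be an integer with $9j\delta\le1$. Let $S$ and $T$ be batches of at most $m$ points, all $\delta$-weak under an arbitrary prior. Then
$$
G(T)\le G(S)+(1+18j\delta)\sum_{z\in T}G(z\mid S)-(1-9j\delta)\sum_{b\in S}\partial_bG(S)+m^22^{-j}.
$$

*Proof.* *Step 1: reduction to finite support.* Let $\pi_n$ be the empirical law of $n$ draws from $\pi$. For each batch $A$, (3) gives $\mathbb E\,G_{\pi_n}(A)\le G_\pi(A)$. Conversely, $G_\pi(A)=\int\mathrm{Ent}_\pi(p^A_\theta(y))\,\mathrm dy$ has a non-negative integrand. The strong law and Fatou's lemma give $\liminf_n\mathbb E\,G_{\pi_n}(A)\ge G_\pi(A)$. The claimed inequality is affine in finitely many values of $G$, so we may assume that the prior has finite support.

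*Step 2: a midpoint inequality.* For a batch $A$, let $A_s$ retain each entry independently with probability $s$. For a batch $A$ of weak points, let $\mathcal I(s,t)$ be the information in the Gaussian observations $Z_z(s)$, $z\in A$, and $Z_z(t)$, $z\in T$, with independent noises. We claim that, for $s,t\in[0,1]$,
$$
\mathcal I(s/\beta,t/\beta)\le\mathbb E\,G(A_s\cup T_t)\le\mathcal I(\beta s,\beta t). \tag{5}
$$
The middle term is the information in observations that are independently erased. An observation at $z$ that is retained with probability $s$ carries information $sG(z)$. Replace these observations by Gaussian ones, one at a time. At each replacement, condition on all the other observations and apply Lemma A.2 to the resulting posterior. The chain rule gives (5).

Put $\gamma=\beta^2-1\le9\delta$ and $\sigma=(1+\gamma)/2<1$. By (5) and Gaussian concavity,
$$
\tfrac12G(A)+\tfrac12\mathbb E\,G(T_t)\le\tfrac12\mathcal I(\beta,0)+\tfrac12\mathcal I(0,\beta t)\le\mathcal I\big(\tfrac\beta2,\tfrac{\beta t}2\big)\le\mathbb E\,G(A_\sigma\cup T_{\sigma t}). \tag{6}
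$$

*Step 3: iteration.* Let $F(a,t)=\mathbb E\,G(S_{1-a}\cup T_t)-G(S)$. Condition on $S_{1-a}$ and its observations, and apply (6) to the posterior, with $A=S\setminus S_{1-a}$. Each entry of $S$ is absent from $S_{1-a}\cup A_\sigma$ with probability $(1-\sigma)a$, independently of the others. Averaging therefore gives
$$
\tfrac12F(a,t)\le F\big((1-\sigma)a,\ \sigma t\big).
$$
Start from $F(1,1)=G(T)-G(S)$ and apply this $j$ times. We obtain
$$
G(T)-G(S)\le2^jF(a,t),\qquad a=(1-\sigma)^j,\quad t=\sigma^j .
$$
We have $\mathbb P(S_{1-a}\ne S)\le am$ and $G(z)\le1$. Hence, by (1),
$$
F(a,t)\le t\sum_{z\in T}\big(G(z\mid S)+am\big)-a\sum_{b\in S}\partial_bG(S).
$$
Finally, $2^jt=(1+\gamma)^j\le1+18j\delta$, while $2^ja=(1-\gamma)^j\ge1-9j\delta$ and $2^jta\le2^{-j}$. ∎

The next lemma shows that extra experiments of small total value barely change the marginal gains of a weak batch. The extra experiments need not be weak.

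**Lemma A.4 (Stability of marginal gains).** Let $S$ consist of at most $m$ points, all $\delta$-weak, and let $P$ be any batch with $G(P)<\infty$. For $j\ge1$, put $x=\delta\sqrt{2mj}+j$. Then
$$
\sum_{b\in S}\big[\partial_bG(S)-\partial_bG(S\cup P)\big]\le x\,G(P\mid S)+me^{-j}\big(j+G(P)\big).
$$

*Proof.* The $b$th summand equals $G(P\mid S_{-b})-G(P\mid S)$. Let $Q(\cdot\mid y)$ be the predictive law of $Y_P$ given $Y_S=y$. Put $\ell=\mathrm{KL}(p_\theta^P\|Q(\cdot\mid Y_S))$, so that $\mathbb E\,\ell=G(P\mid S)$.

Let $q_b$ be the density in (W2) for the $b$th point. Given only $Y_{S_{-b}}$, we can draw a fake $b$th observation from $q_b$ and then predict with $Q$. By (3) and a change of measure,
$$
G(P\mid S_{-b})\le\mathbb E[R_b\,\ell],\qquad R_b=q_b(Y_b)/p_{\theta,\xi_b}(Y_b).
$$
Given $\theta$, the $R_b$ are independent, lie in $[0,2]$, and have mean $1$ and variance at most $\delta^2$. Let $\mathcal E=\{\sum_b(R_b-1)>x\}$. Bernstein's inequality gives $\mathbb P(\mathcal E\mid\theta)\le e^{-j}$. The sum in the lemma is at most
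$$
\mathbb E\Big[\ell\sum_b(R_b-1)\Big]\le x\,G(P\mid S)+m\,\mathbb E[\ell\,\mathbf 1_{\mathcal E}].
$$

It remains to bound the last expectation. Let $w=\mathbb P(\mathcal E\mid Y_S)$, and let $Q_{\mathcal E}$ be the predictive law given $Y_S$ and $\mathcal E$. Since $Q\ge wQ_{\mathcal E}$,
$$
\mathbb E[\ell\,\mathbf 1_{\mathcal E}]\le\mathbb E[w\log(1/w)]+\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathrm{KL}(p_\theta^P\|Q_{\mathcal E})\big].
$$
The first term is at most $je^{-j}$, by Jensen's inequality. By (3), applied conditionally on $\mathcal E$, the second can only increase if $Q_{\mathcal E}$ is replaced by the prior predictive law. The divergence then depends on $\theta$ alone, so this term is at most $e^{-j}G(P)$. ∎

### A.3 Localisation

**Definition A.5 (Pilots).** A sub-batch $P$ of $T$ is a *$(\delta,j)$-pilot* for $T$ if there are sets $\Theta(y_P)\subseteq\Theta$, jointly measurable in $(\theta,y_P)$, such that:

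- $\mathbb P(\theta\notin\Theta(Y_P))\le e^{-2j}$;
- for every $y_P$ and every $z\in T\setminus P$, the family $\{p_{\theta,z}:\theta\in\Theta(y_P)\}$ is $\delta$-weak.

**Lemma A.6 (Discarding a rare event).** Suppose Assumption 2.3(ii) holds. Let $P$ be a batch, and let $\mathcal E$ be an event determined by $(\theta,Y_P)$ with $\mathbb P(\mathcal E^c)\le\tau$. Define $\widetilde G(A)=\mathbb P(\mathcal E)\,I(\theta;Y_A\mid Y_P,\mathcal E)$. Then
$$
0\le G(A\mid P)-\widetilde G(A)\le(2+B|A|)\sqrt\tau .
$$

*Proof.* By the chain rule, the difference equals
$$
I(\mathbf 1_{\mathcal E};Y_A\mid Y_P)+\mathbb P(\mathcal E^c)\,I(\theta;Y_A\mid Y_P,\mathcal E^c).
$$
The first term is at most the entropy of $\mathbf 1_{\mathcal E}$, hence at most $2\sqrt\tau$. By (3), the second is at most $\sum_{z\in A}\mathbb E[\mathbf 1_{\mathcal E^c}\mathrm{KL}(p_{\theta,z}\|\bar p_z)]$. Apply the Cauchy–Schwarz inequality. ∎

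The function $\widetilde G$ is a mixture, with total weight at most one, of the EIG functions for the priors $\mathrm{Law}(\theta\mid Y_P,\mathcal E)$. It therefore inherits Proposition A.3 and Lemma A.4 whenever their hypotheses hold for these priors.

**Theorem A.7 (Tangent inequality).** Suppose Assumption 2.3(ii) holds. Let $j\ge2$ be an integer with $9j\delta\le1$, and put $x=\delta\sqrt{2mj}+j$. Let $S$ and $T$ be batches of at most $m$ points, with $(\delta,j)$-pilots $S^0$ and $P$ respectively. Then, for an absolute constant $C$,
$$
\begin{aligned}
G(T)\le{}&G(S)+(1+x)\,G(P\mid S)+(1+18j\delta)\sum_{z\in T\setminus P}G(z\mid S)\\
&-(1-9j\delta)\sum_{b\in S\setminus S^0}\partial_bG(S)+CBm^22^{-j}.
\end{aligned}
$$

*Proof.* First condition on $Y_{S^0\cup P}$ and on the event that $\theta$ lies in both confidence sets. Every point of $S\setminus S^0$ and of $T\setminus P$ is then $\delta$-weak. Apply Proposition A.3 to these two batches, and return to $G$ by Lemma A.6. The coefficients in the inequality have total size $O(m)$, and each value changes by $O(Bme^{-j})$. Therefore
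$$
\begin{aligned}
G(T\cup S^0)\le{}&G(S\cup P)+(1+18j\delta)\sum_{z\in T\setminus P}G(z\mid S\cup P)\\
&-(1-9j\delta)\sum_{b\in S\setminus S^0}\partial_bG(S\cup P)+CBm^22^{-j}.
\end{aligned} \tag{7}
$$

Next condition only on $Y_{S^0}$ and its confidence event. Apply Lemma A.4 to $S\setminus S^0$ and $P$, and again return to $G$. The coefficients now have total size $O(m+j)$, and $\widetilde G(P)\le Bm$. Since $je^{-j}\le C2^{-j}$, we obtain
$$
\sum_{b\in S\setminus S^0}\partial_bG(S\cup P)\ge\sum_{b\in S\setminus S^0}\partial_bG(S)-x\,G(P\mid S)-CBm^22^{-j}.
$$
Substitute this in (7). To finish, use $G(T)\le G(T\cup S^0)$, $G(S\cup P)=G(S)+G(P\mid S)$ and $G(z\mid S\cup P)\le G(z\mid S)$. ∎

### A.4 Existence of Small Pilots

Write $\mathcal B(p,r)=\{p'\in\mathcal Q:\mathsf h(p,p')\le r\}$.

**Lemma A.8 (Regularity of the noise).** Under Assumption 2.2 there is $K\ge1$, and for each $n$ a $\mathcal Q$-valued estimator $\hat p$, such that the following hold for all $p\in\mathcal Q$ and $r\le1/K$.

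- (i) $\mathcal B(p,r)$ is $Kr$-weak.
- (ii) If $\hat p$ is computed from $n$ independent observations with laws in $\mathcal B(p,r)$, then $\mathbb P(\mathsf h(\hat p,p)>Kr)\le Ke^{-nr^2/K}$.

*Proof.* Consider case (b) first, and write $p_\eta=\exp(\eta\cdot\mathsf t-\Psi(\eta))$ for $\eta\in\mathcal K$. On $\mathcal K$, the Hessian of $\Psi$ is bounded and uniformly positive definite. Also
$$
1-\tfrac12\mathsf h^2(p_\eta,p_{\eta'})=\exp\Big(\Psi\big(\tfrac{\eta+\eta'}2\big)-\tfrac12\Psi(\eta)-\tfrac12\Psi(\eta')\Big).
$$
So $\mathsf h(p_\eta,p_{\eta'})$, $|\eta-\eta'|$ and $|\nabla\Psi(\eta)-\nabla\Psi(\eta')|$ are comparable. It follows that $|\log(p/p')|\le\mathsf h(p,p')\,V$ for all $p,p'\in\mathcal Q$, where $V=C(1+|\mathsf t|)$. The variable $V$ has an exponential moment, uniformly over $\mathcal Q$.

For (i), note that $(\sqrt p-\sqrt{p'})^2\le\frac14(p+p')\log^2(p/p')$. The integral in (W1) is thus at most $C\mathsf h^3(p,p')$, which proves (W1). For (W2), take $q=pe^{-rV}/Z$, where the normalising constant satisfies $1-Cr\le Z\le1$. Every $p'\in\mathcal B(p,r)$ has $e^{-2rV}\le Zq/p'\le1$. Hence $q\le2p'$ and $|q/p'-1|\le Cr(1+V)$, so $\chi^2(q\|p')\le Cr^2$.

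For (ii), let $p=p_\eta$, and let $\bar{\mathsf t}$ be the sample mean of $\mathsf t$. Its expectation is within $Cr$ of $\nabla\Psi(\eta)$. By Bernstein's inequality, $|\bar{\mathsf t}-\mathbb E\bar{\mathsf t}|\le r$ except with probability $Ce^{-nr^2/C}$. Take $\hat p=p_{\hat\eta}$, where $\hat\eta\in\mathcal K$ is a measurable minimiser of $|\nabla\Psi(\hat\eta)-\bar{\mathsf t}|$.

In case (a), let $\hat p$ be the Gaussian law with the sample mean and covariance, chosen arbitrarily if the latter is singular. Both assertions are invariant under invertible affine maps of the observation, so we may take $p=\mathcal N(0,I)$. For small $r$, the natural parameters of $\mathcal B(p,r)$ lie in a fixed compact convex neighbourhood $\mathcal K$ of that of $p$. The argument above applies, and on its good event the two estimators coincide. ∎

Fix $\alpha'\in(\alpha,1/(2d+4))$, and then $\zeta>0$ with $\zeta d+(d+2)\alpha'<1/2$. Set
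$$
\delta=m^{-\alpha'},\qquad j=\lceil(\kappa+3)\log_2m\rceil,\qquad r=\frac{\delta}{K(K+1)},\qquad n=\lceil r^{-2}\log^2m\rceil .
$$
Partition $\Xi$ into cells $\Xi_1,\dots,\Xi_J$ of diameter at most $rm^{-\zeta}$, with $J\le C_\Xi(m^\zeta/r)^d$. For large $m$ we have $9j\delta\le1$ and $nJ\le\sqrt m$.

**Lemma A.9 (Every batch contains a small pilot).** Let $m$ be large and let $T$ be any batch. From each cell select any $n$ entries of $T$, or all of them if there are fewer. The selected entries form a $(\delta,j)$-pilot for $T$, of size at most $\sqrt m$.

*Proof.* In each cell $\Xi_i$ with unselected entries, compute $\hat p_i$ from the $n$ selected observations. Let $\Theta(y_P)$ consist of those $\theta$ for which $\mathsf h(p_{\theta,z},\hat p_i)\le(K+1)r$ for every such cell and every unselected $z\in\Xi_i$. Lemma A.8(i) gives the required $\delta$-weakness.

If $L(\theta)\le m^\zeta$, all the laws in a cell lie within $r$ of any one of them. Lemma A.8(ii) therefore gives
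$$
\mathbb P(\theta\notin\Theta(Y_P))\le\mathbb P(L>m^\zeta)+JKe^{-(\log m)^2/K}.
$$
Both terms decay faster than any power of $m$, the first by Markov's inequality. Their sum is thus eventually at most $e^{-2j}$. ∎

### A.5 Proof of Theorem 3.1 and Its Corollaries

Fix a batch $T$ of size $m_-$, with a pilot $P$ from Lemma A.9. Draw $S=(\xi_1,\dots,\xi_m)\sim\nu$, and let $N_i$ be the number of its entries in $\Xi_i$. Form a pilot $S^0$ by selecting $\min(n,N_i)$ of these entries uniformly at random, for each $i$.

We first show that omitting $S^0$ from the sum of marginal gains costs little. Put $w_i=\mathbb EN_i$, and let $\omega=\min(1,2n/w_i)$ on $\Xi_i$. Then
$$
\sum_b\int\omega\,\mathrm d\mu_b=\sum_i\min(w_i,2n)\le2\sqrt m .
$$
Each $N_i$ is a sum of independent Bernoulli variables. If $w_i>2n$, the Chernoff bound gives $\mathbb P(N_i<w_i/2)\le e^{-n/4}$. So, outside an event of probability at most $Je^{-n/4}$, we have $\mathbb P(b\in S^0\mid S)\le\omega(\xi_b)$ for every $b$. Moreover, $0\le\partial_bG(S)\le B$ and $\mathbb E[\partial_bG(S)\mid\xi_b]=u_b(\xi_b)$. Hence
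$$
\begin{aligned}
\mathbb E\sum_{b\in S\setminus S^0}\partial_bG(S)&\ge\sum_b\int(1-\omega)\,u_b\,\mathrm d\mu_b-mBJe^{-n/4}\\
&\ge(m-2\sqrt m)\,c-\Gamma(\nu)-mBJe^{-n/4},
\end{aligned}
$$
where we used $(1-\omega)u_b\ge(1-\omega)c-(c-u_b)_+$.

Now take expectations in Theorem A.7. We have $\mathbb E\,G(z\mid S)\le c$ for all $z$, and $\mathbb E\,G(P\mid S)\le c\sqrt m$ by (1). For large $m$ the additive errors total at most $m^{-\kappa}$. Therefore
$$
G(T)\le\mathcal J(\nu)+\Gamma(\nu)+m^{-\kappa}+c\,\big[(3+x)\sqrt m+27j\delta m-m^{1-\alpha}\big].
$$
The positive terms in the bracket are $O(m^{1-\alpha'}\log m)$, so the bracket is negative for large $m$. Since $c\ge0$, taking the supremum over $T$ proves the theorem. All the thresholds on $m$ depend only on $\alpha$, $\kappa$ and the structural constants. ∎

*Proof of Corollary 3.2.* Apply the theorem to Dirac marginals. The number of replacements is bounded because $0\le G\le Bm$, and the final batch has gap at most $m^{-\kappa}$. The last inequality follows from (1). ∎

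*Proof of Corollary 3.3.* The first assertion is the case of zero gap. For the second, consider the polynomial $\varepsilon\mapsto\mathcal J_m((1-\varepsilon)\mu+\varepsilon\delta_\xi)$ on $[0,1]$. Its derivative at $0$ is $m(\Phi_m(\xi;\mu)-\mathcal J_m(\mu))$, and its second derivative is at most $4Bm^3$ in absolute value. The gap therefore tends to zero along any maximising sequence for $\mathcal J_m$. Apply the theorem along this sequence. ∎

### A.6 Proof of Theorem 3.4

In this subsection, $C$ depends only on $d$.

**Lemma A.10 (Local stationarity).** Let $U\ge0$ be smooth and $M$-Lipschitz on $\mathbb T^d$, with $M\ge2$. Let $f$ be a smooth positive probability density, and put $\mathsf I=\int|\nabla\log f-\nabla U|^2f$. For $R,l\ge0$, the set $\mathcal A=\{U\le R\}\cap\{U\le\max U-l-1\}$ satisfies
$$
\int_{\mathcal A}f\le CM^d\big(e^{-l}+e^R\,\mathsf I\big).
$$

*Proof.* Let $g=\sqrt{fe^{-U}}$. Since $U\ge0$, we have $\int|\nabla g|^2\le\mathsf I/4$. The Poincaré inequality on the torus gives $\mathrm{Var}_\rho\,g\le C\mathsf I$. The set $\mathcal Z=\{U\ge\max U-1\}$ has volume at least $M^{-d}/C$. For $\xi\in\mathcal A$ and $z\in\mathcal Z$,
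$$
f(\xi)=g(\xi)^2e^{U(\xi)}\le2e^{-l}f(z)+2e^R\big(g(\xi)-g(z)\big)^2 .
$$
Integrate over $\mathcal A\times\mathcal Z$ and divide by the volume of $\mathcal Z$. ∎

*Step 1: an entropy bound.* Let $\nu_t$ be the law of $X_t$, and put $t_0=1/(\lambda_mM^2)$. For $t\ge t_0$, compare (2) on $[t-t_0,t]$ with the driftless process started from $\nu_{t-t_0}$. By Girsanov's theorem, the relative entropy of $\nu_t$ with respect to the driftless law at time $t$ is at most $m\Lambda^2t_0/(4\lambda_m)\le m/4$. The heat-kernel bound on the torus shows that the driftless law has density at most $(1+M)^{md}$. Hence
$$
\lambda_m\,\mathrm{KL}(\nu_t\|\rho^{\otimes m})\le C\lambda\log M\qquad(t\ge t_0). \tag{8}
$$

*Step 2: a nearly stationary time.* For $t>0$, the law $\nu_t$ has a smooth positive density $f_t$. Let $\mathcal F(t)=-\mathbb E\,G(X_t)+\lambda_m\mathrm{KL}(\nu_t\|\rho^{\otimes m})$. For each flow, integration by parts in the Fokker–Planck equation gives the usual dissipation identity (cf. Jordan et al., 1998):
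$$
\mathcal F'(t)=-\lambda_m^2\,\mathsf I_t,\qquad \mathsf I_t=\sum_b\mathbb E\,\big|\nabla_b\log f_t(X_t)-\lambda_m^{-1}\nabla u_{b,t}(X_t^b)\big|^2 .
$$
The oscillation of $G$ is at most $Cm\Lambda\le C\lambda M$. Together with (8), this gives
$$
\int_{t_0}^\infty\mathsf I_t\,\mathrm dt\le C\lambda M/\lambda_m^2\le CM^2/\lambda_m .
$$
Set $R=2D_m/\lambda$. There is then a time $t_1\in[t_0,\ C\lambda_m^{-1}M^{d+3}e^R]$ at which $\mathsf I_{t_1}\le M^{-d-1}e^{-R}$.

*Step 3: the gap at that time.* Write $X=X_{t_1}$ and $u_b=u_{b,t_1}$. For the joint flow, let $c=\sup_\xi G(\xi\mid X)$, and apply Theorem 3.1 to each realised batch. For the other flows, let $c=\sup_\xi\mathbb E\,G(\xi\mid X)$, and apply it to $\nu_{t_1}$. In both cases,
$$
G^\star_{m_-}\le\mathbb E\,G(X)+\mathbb E\,\widehat\Gamma+m^{-\kappa},\qquad\widehat\Gamma=\sum_b\big(c-u_b(X^b)\big)_+ . \tag{9}
$$
Let $b^*$ minimise $u_b(X^b)$. Since $c\le\max u_{b^*}$,
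$$
\widehat\Gamma\le m\big(\max u_{b^*}-u_{b^*}(X^{b^*})\big)\le\min(mB,\ C\lambda M). \tag{10}
$$

We claim that $u_{b^*}(X^{b^*})\le2D_m/m=\lambda_mR$, except with probability at most $2^{-m}$. For the joint flow this always holds, since $\sum_bu_b(X^b)\le D_m$. For the other flows, the variables $u_b(X^b)$ are independent and non-negative, and their means sum to at most $D_m$. The claim then follows from Markov's inequality and the inequality of arithmetic and geometric means.

Apply Lemma A.10 to the conditional density of $X^b$ given $X^{-b}$, with $U=u_b/\lambda_m$ and $l=(d+2)\log M$. Average over $X^{-b}$ and sum over $b$. The probability that some $X^b$ lies in its set $\mathcal A$ is at most
$$
CM^d\big(me^{-l}+e^R\,\mathsf I_{t_1}\big)\le C/M .
$$
Outside the two exceptional events, the first inequality in (10) gives $\widehat\Gamma\le\lambda(l+1)$. On those events we use the second. Thus
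$$
\mathbb E\,\widehat\Gamma\le C\lambda\log M+mB2^{-m}, \tag{11}
$$
and the last term is at most $m^{-\kappa}$ for large $m$.

*Step 4: later times.* The free energy does not increase. So, by (8), every $t\ge t_1$ satisfies
$$
\mathbb E\,G(X_t)\ge-\mathcal F(t)\ge-\mathcal F(t_1)\ge\mathbb E\,G(X_{t_1})-C\lambda\log M .
$$
Combine this with (9) and (11). ∎

### A.7 Proof of Proposition 4.1

Let $J$ be a large multiple of $4$. Put $n=\lceil J^{2/d}\log J\rceil$, $m=2nJ$ and $\gamma=1/(4n)$. The parameter consists of independent blocks $\theta_1,\dots,\theta_J\sim\mathcal N(0,I_2)$. Set
$$
v_1=e_1,\qquad v_2=e_2,\qquad v_{3},v_4=\sqrt{(1+\gamma)/2}\;(e_1\pm e_2).
$$
Choose $4J$ functions $\varphi_{ia}:\Xi\to[0,1]$, for $i\le J$ and $a\le4$, with disjoint supports, maximum $1$ and Lipschitz constant $O(J^{1/d})$. The observation at $\xi$ is
$$
y=n^{-1/2}\sum_{i,a}\varphi_{ia}(\xi)\,v_a\cdot\theta_i+\mathcal N(0,1).
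$$
We may take $L(\theta)=C\max_i|\theta_i|/\sqrt{\log J}$, whose moments are bounded uniformly in $J$. The constant $B$ is also bounded.

Let $S$ contain $n$ copies of a peak of $\varphi_{i1}$ and $n$ copies of a peak of $\varphi_{i2}$, for every $i$. Each block then has posterior precision $2I_2$, so $G(S)=J\log2$.

To see that $S$ is exchange-stable, remove one point. By symmetry, we may suppose it is of type $v_1$. Its block now has covariance $\Sigma=\mathrm{diag}\big((2-1/n)^{-1},\,1/2\big)$. A point of type $v_a$ in that block gains at most $\frac12\log(1+v_a^\top\Sigma v_a/n)$, and
$$
v_1^\top\Sigma v_1=\frac1{2-1/n},\qquad v_2^\top\Sigma v_2=\frac12,\qquad v_3^\top\Sigma v_3=v_4^\top\Sigma v_4=\frac{1-\gamma^2}{2-1/n}.
$$
The other blocks have smaller covariance. Restoring the removed point is therefore optimal.

Now use $n$ peak copies each of types $v_3$ and $v_4$ in every block. Compared with $S$, this gains $\log(1+\gamma/2)=(1+o(1))/(8n)$ per block. Delete one point from each of $J/4$ blocks, at a cost of $(1+o(1))/(4n)$ per point. For large $J$ we obtain
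$$
G^\star_{m-J/4}-G(S)\ge(1+o(1))\frac{J}{16n}\ge\frac1m .
$$
Since $J\asymp(m/\log m)^{d/(d+2)}$, the proposition follows. ∎
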